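# Population Size Laws for Relational Continuous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Relational Continuous Model (RCM) defines one density for each population size, so the answer to a query is a function of that size. This paper determines which functions occur when the potentials are Relational Normals. For models without constraints and with at most $r$ logical variables per parfactor, the possible posterior precisions are exactly the rational functions that are positive on $(0,\infty)$ and map the sector $0<\arg s<\pi/r$ into the closed upper half-plane. The cases $r=1$ and $r=2$ are the classical network synthesis theorems of Foster and Cauer and of Bott and Duffin. We prove the result for every $r$. It follows that every positive-real function that is rational in a root of the frequency has a fractional-order series-parallel realization without transformers. For models with constraints, we characterize all possible sequences of posterior means and variances. With two populations, we characterize all scaling limits and show that monotonicity is no longer sufficient.

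## 1 Introduction

A relational model is written once and then used with populations of many sizes. A model that links a recession index to the revenues of banks is meant to apply whether there are ten banks or ten thousand. Its author therefore commits to a law that says how the posterior of the index changes with the number of banks.

Choi, Amir and Hill (2010) introduced RCMs and gave exact lifted inference algorithms for products of *Relational Normals* (RNs), which are Gaussian potentials on the difference of two variables. Their eliminations produce coefficients such as $|X|/|Y|$ and $(m-n)/m$, which are rational in the population sizes. We ask the inverse question. **Given a desired dependence on population size, is there an RN model that has it, and how many logical variables must its parfactors use?**

Some restrictions are easy to see. The precision of a query is eventually rational in the population size $n$, and it cannot decrease. Sufficiency is harder, because all the weights of an RN model are positive, while an increasing rational function may have coefficients of both signs and poles arbitrarily near the positive axis. The degree does not give the answer. We will see that, without constraints, the precision $n^3-1.73\,n^2+n$ can be produced with 38 logical variables per parfactor and cannot be produced with 37.

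Our starting point is that an RN model is an electrical network in which population size plays the role of frequency. A parfactor with $k$ logical variables acts as a conductance $cn^k$. The inverse question becomes a synthesis problem with $r+1$ kinds of elements, $1,s,\dots,s^r$. Two kinds were settled by Foster (1924) and Cauer (1926), and three kinds by Bott and Duffin (1949). Our main result, Theorem 2, settles any number of kinds. To our knowledge it is new for every $r\ge3$. From it we derive a complete description of the posteriors of one-population models (Theorem 8) and of the scaling limits of two-population models (Theorem 9).

Section 2 defines the models and reduces them to networks. Section 3 states the main theorem and outlines its proof, which is given in Section 4. Section 5 treats constraints and two populations. Sections 6 and 7 give examples and related work, and Section 8 concludes. Two lemmas are proved in Section 9.

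## 2 Relational Normal Models

The domain consists of finitely many named individuals and $n$ anonymous ones. An *RN model* is a finite set of parfactors. Each has a list of logical variables, a constraint, and a potential
$$\exp\left(-\tfrac{c}{2}(x-y)^2\right),\qquad c>0 .$$
Here $x$ is a relational atom, and $y$ is a relational atom or a real constant. Observed values enter as constants. A constraint is a Boolean combination of equalities among logical variables and named individuals. Each substitution that satisfies the constraint gives one ground factor, and the ground variables are those that occur in a factor.

A model is *proper* at $n$ if every ground variable is connected by factors to a constant. The product of the factors is then a Gaussian density up to normalization. The *query* $q$ is a ground variable that mentions no anonymous individual. We write $m(n)$ for its mean, $v(n)$ for its variance, and $f(n)=1/v(n)$ for its *precision*.

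**Definition 1 (Width, plain model)** The *width* of a model is the largest number of logical variables in a parfactor. A model is *plain* if it has no constraints, no named individuals, and no logical variable repeated inside one atom. Plain models are taken to be proper for all $n\ge1$. ∎

Regard each ground factor $e=(x,y)$ as an edge of conductance $c_e$. The inverse covariance matrix is the Laplacian of this network, grounded at the constants. Hence
$$f(n)=\min\Big\{\sum_{e=(x,y)}c_e\,(h(x)-h(y))^2 \;:\; h(q)=1,\ h=0\text{ at the constants}\Big\}. \tag{1}$$
This is the effective conductance from $q$ to the constants. The column of the covariance matrix indexed by $q$ is $v(n)h$, where $h$ is the minimizer. Therefore
$$m(n)=v(n)\sum_{e=(x,y),\ y\text{ constant}}c_e\,h(x)\,y . \tag{2}$$
We write $n^{\underline k}=n(n-1)\cdots(n-k+1)$.

**Lemma 1** *Equations 1 and 2 can be evaluated on one finite network, independent of $n$, whose edges have conductances $c\,n^{\underline k}$. For a plain model of width at most $r$, the conductances can be taken to be $c\,n^k$ with $0\le k\le r$. Conversely, every connected network with conductances $c\,n^k$, $0\le k\le r$, arises from such a plain model.*

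**Proof** The minimizer is unique, so it is invariant under permutations of the anonymous individuals. Merge each orbit of ground variables into one vertex. An orbit of substitutions that uses $k$ distinct anonymous individuals has $n^{\underline k}$ members.

In a plain model, a uniformly random substitution makes each atom uniform over the groundings of its predicate. By Jensen's inequality, averaging $h$ over each predicate does not increase the sum in Equation 1. So we can merge each predicate into one vertex, and a parfactor with $k$ logical variables becomes an edge of conductance $cn^k$.

For the converse, use an argument-free variable for each vertex other than the ground. For an edge $cn^k$, introduce a new atom with $k$ logical variables and join it to both endpoints with weight $2c$. ∎

## 3 Overview of the Synthesis

Conductances in parallel add. Conductances in series combine as $a\,\|\,b=ab/(a+b)$.

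**Definition 2** $\mathcal C_r$ is the smallest set of functions of $s$ that contains $cs^k$ for $c>0$ and $0\le k\le r$, and is closed under $+$ and $\|$. For $r\ge1$, $\mathcal P_r$ is the set of real rational functions $f$ that are positive on $(0,\infty)$, have no pole with $|\arg s|<\pi/r$, and satisfy $\operatorname{Im}f(s)\ge0$ for $0<\arg s<\pi/r$. ∎

**Theorem 2** *For every $r\ge1$, $\mathcal C_r=\mathcal P_r$. The precisions of plain models of width at most $r$ are exactly the restrictions of these functions to the positive integers.*

The inclusion $\mathcal C_r\subseteq\mathcal P_r$ is an energy identity. The converse has three parts.

1. A perturbation with poles outside the closed sector can be absorbed exactly by a large multiple of $s^j$, for $0<j<r$ (Section 4.1). The multiple needed depends continuously on the perturbation.
2. Absorption and a separation argument realize every function that satisfies the sector condition strictly (Section 4.2).
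3. Finitely many steps of the Bott–Duffin type reduce every other function to a strict one or to a sum of elementary terms (Section 4.3).

We use three rules, each proved by induction on formulas.

* **Substitution.** If $g\in\mathcal C_k$ and $a,ay,\dots,ay^k\in\mathcal C_r$, then $a\,g(y)\in\mathcal C_r$.
* **Products.** $\mathcal C_k\,\mathcal C_l\subseteq\mathcal C_{k+l}$.
* **Duality.** If $f\in\mathcal C_r$, then $s^r/f\in\mathcal C_r$. This exchanges $+$ and $\|$.

We also use two published results. The first concerns *complete Bernstein functions*. These are the holomorphic functions on $\mathbb C\setminus(-\infty,0]$ that are nonnegative on $(0,\infty)$ and have nonnegative imaginary part in the upper half-plane. They are exactly the functions
$$F(z)=a+bz+\int_{(0,\infty)}\frac{z}{z+t}\,\mu(dt), \tag{3}$$
where $a,b\ge0$ and $\mu$ is a positive measure with $\int(1+t)^{-1}\mu(dt)<\infty$. If $F\not\equiv0$ is such a function, so is $z/F$ (Schilling et al., 2012, Theorem 6.2 and Proposition 7.1). A nonzero real rational $f$ is in $\mathcal P_r$ exactly when $F(z)=f(z^{1/r})$ has the form of Equation 3. In particular, duality preserves $\mathcal P_r$.

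The second is the theorem of Bott and Duffin (1949): a real rational function that is holomorphic with positive real part on $\operatorname{Re}s>0$ is built from positive multiples of $1/s$, $1$ and $s$ by $+$ and $\|$.

## 4 Synthesis with Bounded Width

Put $\omega=e^{i\pi/r}$. By *the ray* we mean $\{\omega x:x>0\}$, on which $s^r$ is negative. Let $\Sigma$ be the closed sector $|\arg s|\le\pi/r$, including $0$.

**Lemma 3** *A connected network with conductances $c_es^{k_e}$, $0\le k_e\le r$, has effective conductance in $\mathcal P_r$. In particular $\mathcal C_r\subseteq\mathcal P_r$.*

**Proof** For $|\arg s|<\pi/r$, each $s^{k_e-r/2}$ has positive real part. So Kirchhoff's equations with terminal values $1$ and $0$ have a unique solution $h$, which is holomorphic in $s$. Multiplying the equations by $\bar h$ and summing gives $f(s)=\sum_e c_es^{k_e}|h(x)-h(y)|^2$. Every term has nonnegative imaginary part when $0<\arg s<\pi/r$. ∎

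### 4.1 Absorbing a Perturbation

In Sections 4.1 and 4.2, $r\ge2$. Let $\mathcal A$ be the algebra of real rational functions with no pole in $\Sigma\cup\{\infty\}$. For $H\in\mathcal A$, define
$$N(H)=\inf\{M>0:\ s^j(M+H),\ s^j(M-H)\in\mathcal C_r\ \text{ for all }1\le j\le r-1\}.$$
This quantity is unchanged by a dilation $s\mapsto e^ts$.

**Lemma 4 (Absorption)** *For each compact $K\subset\mathbb C\setminus\Sigma$ there is a constant $C_K$ such that*
$$N(H)\le C_K\sup_{s\notin K}|H(s)|\qquad\text{for all }H\in\mathcal A .$$
*In particular, $N$ is finite on $\mathcal A$.*

The proof is in Section 9.

### 4.2 Strict Functions

For $f\in\mathcal P_r$, define $j_0$ and $j_\infty$ by $f\asymp s^{j_0}$ at $0$ and $f\asymp s^{j_\infty}$ at $\infty$. Both lie in $\{0,\dots,r\}$, because $f$ and $s^r/f$ are nondecreasing. Call $f$ *strict* if it has no pole on the ray, $\operatorname{Im}f>0$ on the ray, and $1\le j_0,j_\infty\le r-1$.

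**Lemma 5** *Every strict $f\in\mathcal P_r$ belongs to $\mathcal C_r$.*

**Proof** By duality we may assume $j_0\le j_\infty$. Put
$$w=s^{j_0}(1+s)^{j_\infty-j_0},\qquad V=w\mathcal A,\qquad \mathcal Q=(V\cap\mathcal C_r)\cup\{0\}.$$
Then $f\in V$. Since $w$ is a positive combination of powers $s^j$ with $1\le j\le r-1$, we have $w(M\pm H)\in\mathcal Q$ whenever $M>N(H)$.

Suppose $f\notin\mathcal Q$. The functional $p(h)=\inf\{M\in\mathbb R:Mw-h\in\mathcal Q\}$ is finite and sublinear on $V$, and $p(-f)\ge0$. The Hahn–Banach theorem gives a linear $L\le p$ with $L(-f)=p(-f)$. Thus
$$L\ge0\text{ on }\mathcal Q,\qquad L(w)=1,\qquad L(f)\le0,\qquad |L(wH)|\le N(H). \tag{4}$$
We will show that $L(f)>0$. Call $h\in V$ *small* if $h/w$ vanishes at $0$ and at $\infty$. Below, $C$ denotes constants that may depend on $h$ and on the smoothing parameter.

*Step 1: $L$ is a contour integral.* Extend $L$ complex-linearly. For $\zeta\notin\Sigma$, set
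$$\Lambda(\zeta)=L\Big(w(s)\,\frac{\zeta}{\zeta-s}\Big).$$
By Lemma 4, $L(wH)$ is continuous under uniform convergence of $H$ outside a compact subset of $\mathbb C\setminus\Sigma$. Hence $\Lambda$ is holomorphic, and $\Lambda(\bar\zeta)=\overline{\Lambda(\zeta)}$. Dilation invariance of $N$ reduces bounds on $\Lambda$ to the case $|\zeta|=1$. So $\Lambda$ is bounded on $|\arg\zeta|\ge\theta$ for each $\theta>\pi/r$.

Let $h=wH$ be small. Choose $\theta\in(\pi/r,\pi)$ so that $H$ has no pole with $|\arg s|\le\theta$. For large $T$, the region $\Omega=\{|\arg\zeta|\ge\theta,\ 1/T\le|\zeta|\le T\}$ contains all poles of $H$ in its interior. For $s\notin\Omega$,
$$H(s)=-\frac1{2\pi i}\oint_{\partial\Omega}\frac{H(\zeta)}{\zeta-s}\,d\zeta .$$
The Riemann sums converge uniformly outside a compact neighborhood of $\Omega$, so we may apply $L$ under the integral. The two arcs contribute nothing as $T\to\infty$. We obtain
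$$L(h)=\operatorname{Im}\int_{\mathbb R}h(e^{y+i\theta})\,\lambda(y+i\theta)\,dy,\qquad \lambda(\xi)=-\frac{\Lambda(e^\xi)}{\pi\,w(e^\xi)} . \tag{5}$$
The function $\lambda$ is holomorphic for $\pi/r<\operatorname{Im}\xi<\pi$. It satisfies $|\lambda(y+i\theta)|\le C/w(e^y)$, locally uniformly in $\theta$.

*Step 2: smoothing moves the integral to the real axis.* For $h=wH\in V$, put $h_t(s)=h(e^ts)$. The map $t\mapsto L(h_t)$ is continuous by Lemma 4. Also $|L(h_t)|\le N(H)L(w_t)\le N(H)e^{r|t|}$. Let $\gamma$ be the centered Gaussian density of variance $\varepsilon$, and define
$$L_\varepsilon(h)=\int\gamma(t)L(h_t)\,dt .$$
Then $L_\varepsilon\ge0$ on $\mathcal Q$, and $L_\varepsilon(h)\to L(h)$ as $\varepsilon\to0$.

For small $h$, the function $\tilde h(\xi)=\int\gamma(t-\xi)h(e^t)\,dt$ is entire. For $|\operatorname{Im}\xi|\le\pi$ it is bounded by $Cw(e^y)e^{-|y|}$, where $y=\operatorname{Re}\xi$. By the identity theorem it equals $\int\gamma(t)h(e^{\xi+t})\,dt$ for $|\operatorname{Im}\xi|\le\theta$. So $L_\varepsilon(h)$ is given by Equation 5 with $\tilde h(y+i\theta)$ in place of $h(e^{y+i\theta})$.

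Shift the line of integration to the height $\beta=3\pi/4$, which does not depend on $h$. Fubini's theorem gives, for all small $h$,
$$L_\varepsilon(h)=\int h(e^t)\,\Gamma(t)\,dt,\qquad \Gamma(t)=\operatorname{Im}\int\gamma(t-y-i\beta)\,\lambda(y+i\beta)\,dy . \tag{6}$$
Here $|\Gamma(t)|\le C/w(e^t)$, because $w(e^t)/w(e^y)\le e^{r|t-y|}$.

*Step 3: a nonnegative kernel.* For $x>0$, put
$$\psi(x)=\int\frac{e^{rt}}{e^{rt}+x^r}\,\Gamma(t)\,dt .$$
On the positive axis $w\asymp\max(s^{j_0},s^{j_\infty})$, and $0<j_0\le j_\infty<r$. So the integral of the absolute value is at most $C/w(x)$.

For $\eta>0$, consider
$$1\,\|\,(s/x)^r\,\|\,(s/\eta)=\big(1+(x/s)^r+\eta/s\big)^{-1}\in\mathcal C_r .$$
The expression in parentheses has negative imaginary part for $0<\arg s\le\pi/r$. So this function has no pole in $\Sigma$, and it is a small element of $\mathcal Q$. Apply Equation 6 and let $\eta\to0$. Dominated convergence gives $\psi(x)\ge0$.

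Every $h\in V$ is $O(|s|+|s|^{r-1})$ on $\Sigma$. Cauchy's formula for $h(z^{1/r})/z$ on the slit plane therefore gives
$$h(s)=\frac r\pi\int_0^\infty\frac{s^r}{s^r+x^r}\operatorname{Im}h(\omega x)\,\frac{dx}x\qquad(s>0).$$
For small $h$, we can substitute this into Equation 6 and use Fubini's theorem:
$$L_\varepsilon(h)=I(h):=\frac r\pi\int_0^\infty\psi(x)\operatorname{Im}h(\omega x)\,\frac{dx}x . \tag{7}$$

*Step 4: the two ends.* For $0<\delta<1$, write $w=w^0_\delta+w^1_\delta+w^\infty_\delta$, where
$$w^0_\delta=\frac{\delta\,w}{s+\delta},\qquad w^1_\delta=\frac{(1-\delta^2)\,s\,w}{(s+\delta)(1+\delta s)},\qquad w^\infty_\delta=\frac{\delta s\,w}{1+\delta s}.$$
All three are in $\mathcal Q$: with $s^j$ in place of $w$, each is a series combination of multiples of some of $s^{j-1},s^j,s^{j+1}$. By Lemma 3, their imaginary parts on the ray lie between $0$ and $\operatorname{Im}w$.

The function $w^1_\delta$ is small and tends pointwise to $w$ as $\delta\to0$. Fatou's lemma gives $I(w)\le L_\varepsilon(w)<\infty$. Dominated convergence then gives $I(w^0_\delta)\to0$ and $I(w^\infty_\delta)\to0$.

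Since $f$ is strict, $\operatorname{Im}f/\operatorname{Im}w$ is continuous and positive on the ray, with positive limits at both ends. Choose $\kappa>0$ so that $h=f-\kappa w$ has $\operatorname{Im}h\ge0$ on the ray, and so that the values $c_0,c_\infty$ of $h/w$ at $0,\infty$ are positive. The function $h-c_0w^0_\delta-c_\infty w^\infty_\delta$ is small. By Equation 7,
$$L_\varepsilon(h)\ \ge\ L_\varepsilon(h-c_0w^0_\delta-c_\infty w^\infty_\delta)\ \ge\ -c_0I(w^0_\delta)-c_\infty I(w^\infty_\delta).$$
Let $\delta\to0$ and then $\varepsilon\to0$. We get $L(h)\ge0$, so $L(f)\ge\kappa>0$. This contradicts Equation 4. ∎

### 4.3 Reduction to Strict Functions

**Proof of Theorem 2** By Lemmas 1 and 3, it remains to show $\mathcal P_r\subseteq\mathcal C_r$. Let $f\in\mathcal P_r$, and write $z=s^r$ and $F(z)=f(s)$.

Suppose first that $\operatorname{Im}f$ vanishes identically on the ray, as it always does when $r=1$. Then $f(\omega s)=f(\bar\omega s)$, so $F$ is rational. The measure in Equation 3 has finite support, and $z/(z+t)=1\,\|\,(z/t)$. Hence $f\in\mathcal C_r$.

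Otherwise, write $f=f_1/f_2$ with coprime polynomials. Let $\nu(f)$ be the number of zeros on $x>0$, with multiplicity, of the nonzero polynomial
$$W_f(x)=\operatorname{Im}\big(f_1(\omega x)\overline{f_2(\omega x)}\big).$$
These zeros are the points of the ray where $f$ is real or infinite. Consider a linear fractional transformation of $f$ whose coefficients are real polynomials in $z$. It multiplies $W_f$ by its determinant, before any cancellation of common factors. So it preserves the multiplicity at every point of the ray where that determinant is nonzero. In particular, duality preserves $\nu$. We argue by induction on $\nu$.

*Normalizing the ends.* Let $e_0$ and $e_\infty$ be the orders of vanishing of $\operatorname{Im}f(\omega x)/|f(\omega x)|$ at $0$ and $\infty$. They are nonnegative integers and are preserved by duality.

If $j_0=0$, subtract the term $a$ of Equation 3. If $j_\infty=r$, subtract the term $bz$. If $j_0=r$ or $j_\infty=0$, dualize first. Each subtraction stays in $\mathcal P_r$ and leaves $\nu$ and the imaginary part on the ray unchanged. It lowers one of $e_0,e_\infty$ and does not raise the other. Also, $f$ is in $\mathcal C_r$ if the remainder is. After finitely many steps we may therefore assume $1\le j_0,j_\infty\le r-1$.

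If $\nu=0$, then $f$ is strict and Lemma 5 applies. Otherwise, choose $s_0=\omega x_0$ with $W_f(x_0)=0$.

*Case 1: $f$ has a pole at $s_0$.* Put $t_0=x_0^r$. By Equation 3, $(z+t_0)F(z)/z\to\mu(\{t_0\})$ as $z\to-t_0$ vertically. So the pole is simple, and
$$g=f-\mu(\{t_0\})\,\frac z{z+t_0}$$
is in $\mathcal P_r$ and has no pole at $s_0$. It has the same imaginary part as $f$ on the ray. Since $W_f=|f_2|^2\operatorname{Im}f$, the multiplicity at $x_0$ drops by two, and the other multiplicities are unchanged. By induction $g\in\mathcal C_r$, and hence $f\in\mathcal C_r$.

*Case 2: $f(s_0)=0$.* Dualize and apply Case 1.

*Case 3: $A=f(s_0)$ is real and nonzero.* Duality changes the sign of this value, so assume $A>0$. Since $j_0,j_\infty\ge1$, there is $k>0$ with $F(k)=A$. Put
$$Q(z)=\frac{F(z)-A}{z-k}=b+\int\frac{t\,\mu(dt)}{(z+t)(k+t)},\qquad G=\frac AQ-k=\frac{kF-Az}{A-F}.$$
The function $zQ$ has the form of Equation 3, so $1/Q$ does too. Moreover $Q(0+)\le A/k$, so the constant term of $A/Q$ is at least $k$. Hence $G$ has the form of Equation 3. It is nonzero because $F$ is not linear.

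As a function of $s$, $G$ is therefore in $\mathcal P_r$. The transformation has determinant $A(k-z)$, so $\nu(G)=\nu(f)$. Also, $G$ has a pole at $s_0$. Case 1 gives $G\in\mathcal C_r$. Finally,
$$f=A\,\frac{G+z}{G+k}=A\Big(1\,\Big\|\,\frac Gk\Big)+A\Big(\frac zG\,\Big\|\,\frac zk\Big)\in\mathcal C_r .\qquad∎$$

## 5 Unbounded Width, Constraints and Two Populations

### 5.1 A Converse to Monotonicity

**Corollary 6** *A nonconstant real rational function $f$ lies in some $\mathcal C_r$ if and only if it is finite on $(0,\infty)$, with $f>0$ and $f'>0$ there.*

**Proof** Necessity follows from Equation 3. For sufficiency, put $g(\xi)=f(e^\xi)$. Then $g''/g'$ is a rational function of $e^\xi$ with no pole in $[0,\infty]$. So it is bounded on a strip around the real axis in which $g$ has no pole. On a thinner strip, $|\arg g'|<\pi/2$. Integrating $g'$ vertically shows that $\operatorname{Im}g>0$ in the upper half of that strip. Thus $f\in\mathcal P_r$ for large $r$. ∎

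### 5.2 All Posteriors of One-Population Models

Constraints allow a model to behave differently at small population sizes. Call a sequence $f(0),f(1),\dots$ *constructible* if it is the effective conductance between two argument-free variables in a set of RN parfactors whose ground network is connected for every $n\ge0$. A sequence is *eventually rational* if it agrees with a rational function for all large $n$.

**Lemma 7** *Let $f$ be positive and eventually rational. Suppose that, for some finite $n_0$, it is constant on $n\le n_0$ and strictly increasing on $n\ge n_0$. Then $f$ is constructible.*

The proof is in Section 9.

**Theorem 8** *Real sequences $m(n)$ and $v(n)>0$ are the mean and variance of a query in an RN model that is proper for all $n\ge0$ if and only if the following conditions hold.*

1. *Both sequences are eventually rational.*
2. *The sequence $m$ is bounded.*
3. *For some $n_0\in\{0,1,\dots,\infty\}$, both are constant on $n\le n_0$, and $v(n+1)<v(n)$ for all $n\ge n_0$.*

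**Proof** For necessity, use the network of Lemma 1. Cramer's rule gives condition 1. The maximum principle places $m(n)$ between the smallest and largest constants of the model, which gives condition 2.

The conductances $cn^{\underline k}$ are nondecreasing, so $v$ is nonincreasing. Suppose $v(n)=v(n+1)$, and let $h$ be the minimizer at $n+1$. Its energy at $n$ is at least $f(n)$ and at most $f(n+1)$, so the two energies agree. Since $(n+1)^{\underline k}>n^{\underline k}$ for $1\le k\le n+1$, $h$ has no drop across an edge with such a $k$. All the current therefore flows in edges with $k=0$. So $h$ satisfies Kirchhoff's equations, with the same currents, at every size up to $n+1$. By Equations 1 and 2, $m$ and $v$ are constant on that range. This gives condition 3.

For sufficiency, one factor suffices if $n_0=\infty$. Otherwise choose $A<\inf m$ and $B>\sup m$, and put
$$p(n)=\frac{m(n)-A}{B-A},\qquad D(n)=c\,\big(1+(n-n_0)_+\big)^k .$$
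The sequence $p$ is eventually rational and bounded away from $0$ and $1$. So the increments of $\log p$ and $\log(1-p)$ are $O(1/(n+1))$. For $n\ge n_0$, the increment of $\log D$ is at least $k/(n+2)$. Hence, for large $k$, both $Dp$ and $D(1-p)$ satisfy the hypotheses of Lemma 7.

For $n\ge n_0$, the difference $v(n)-v(n+1)$ is bounded below by an inverse polynomial. For large $k$ and $c$ it exceeds $1/D(n)$. Then $1/(v-1/D)$ also satisfies the hypotheses of Lemma 7.

Join a new variable $Y$ to the constant $B$ with conductance $Dp$, and to the constant $A$ with conductance $D(1-p)$. Then $Y$ has mean $m$ and variance $1/D$. Join $q$ to $Y$ with conductance $1/(v-1/D)$. Then $q$ has mean $m$ and variance $v$. ∎

### 5.3 Two Populations

Now let the logical variables range over two populations, such as markets and banks, with $n_1$ and $n_2$ anonymous members. Width and constraints are unrestricted. Let $\mathcal P_0$ denote the positive constants.

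**Theorem 9** *For every RN model that is proper for large $n_1,n_2$, there are an integer $k\ge0$ and a function $g\in\mathcal P_k$ such that*
$$\frac{f(n_1,n_2)}{n_2^k}\to g(s)\qquad\text{as }n_2\to\infty,\ \ n_1/n_2\to s\in(0,\infty).$$
*Conversely, for every $k$ and $g\in\mathcal P_k$, some plain model has precision exactly $n_2^k\,g(n_1/n_2)$.*

**Proof** As in Lemma 1, merging orbits gives a fixed network with conductances $c\,n_1^{\underline a}n_2^{\underline b}$. Call $a+b$ the degree of an edge. Let $k$ be the largest integer such that the edges of degree at least $k$ connect $q$ to a constant. Contract the edges of larger degree and delete those of smaller degree. Give each remaining edge the conductance $cs^a$, and let $g(s)$ be the resulting effective conductance. By Lemma 3, $g\in\mathcal P_k$.

Using the minimizer for $g(s)$ in Equation 1 shows that $\limsup f/n_2^k\le g(s)$. The minimizers for $f$ take values in $[0,1]$. Any limit of them has no drop across an edge of degree above $k$, since $f/n_2^k$ is bounded. Hence $\liminf f/n_2^k\ge g(s)$.

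For the converse, take a formula for $g$ from Theorem 2. Realize each element $cs^a$ by an atom with $a$ logical variables from the first population and $k-a$ from the second. ∎

## 6 Examples

**Width is not controlled by degree.** Let $f(n)=n^3-an^2+n$ with $0<a<\sqrt3$. For $0<\theta<\pi/3$,
$$\operatorname{Im}f(xe^{i\theta})=x\,(\sin\theta-ax\sin2\theta+x^2\sin3\theta).$$
This is nonnegative for all $x>0$ exactly when $a^2\le3-\tan^2\theta$. By Theorem 2, the least width of a plain model with precision $f$ is
$$\Big\lceil\,\pi\big/\arctan\sqrt{3-a^2}\,\Big\rceil .$$
It equals $4$ for $a=\sqrt2$, $10$ for $a=1.7$, and $38$ for $a=1.73$. In the first case, a model is given by
$$n^3-\sqrt2\,n^2+n=\frac{n^4+1}{2\sqrt2}\ \Big\|\ \big(n^3+\sqrt2\,n^2+n\big).$$

**Monotonicity does not suffice for two populations.** The function
$$f(n_1,n_2)=\frac{n_1^2+n_1n_2+n_2^2}{n_1+n_2}$$
is positive, rational and strictly increasing in each argument. It has $k=1$ and $g(s)=s+1/(1+s)$, which is strictly convex. Functions in $\mathcal P_1$ are concave by Equation 3. So no RN model has this precision, even asymptotically. The multiple $n_2f=n_2^2+(n_1n_2\,\|\,n_1^2)$ is realized with width two.

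**Fractional-order circuits.** Let $Y(p)$ be positive-real, meaning holomorphic with positive real part on $\operatorname{Re}p>0$ and real for $p>0$. Suppose $Y$ is rational in $p^{1/d}$. The Herglotz representation of $Y$ says that $\sqrt z\,Y(\sqrt z)$ has the form of Equation 3. Hence $s^dY(s^d)\in\mathcal P_{2d}$. By Theorem 2, $Y$ is the admittance of a finite series-parallel network of elements $cp^{k/d}$ with $c>0$ and $-d\le k\le d$. No transformers are needed.

## 7 Related Work

Choi et al. (2010) solve the forward problem for RN models, and Choi et al. (2011) extend the approach to filtering. Dependence on population size has been studied mainly for discrete relational models, including extrapolation (Poole et al., 2014), projectivity (Jaeger & Schulte, 2018) and asymptotic expressivity (Koponen & Weitkämper, 2022). Ramos and White (2018) prove that hitting-time moments in families of graphs with compatible symmetric-group actions are eventually rational. Condition 1 of Theorem 8 is a statement of that kind, and our contribution is the converse. Equation 1 and the monotonicity it implies are classical (Lyons & Peres, 2016). The concavity obstruction in Section 6 is related to the theorem of Shannon and Hagelbarger (1956).

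Theorem 2 for $r=1$ is due to Foster (1924) and Cauer (1926). For $r=2$, it is the theorem of Bott and Duffin (1949) applied to $f(s)/s$. Among fractional-order results, Sarafraz and Tavazoei (2017) give realizability conditions for one fractional element together with RLC components, and Liang and Hao (2019) treat three kinds of elements. Prasolov and Skopenkov (2010) study networks whose conductances are independent variables. We know of no earlier characterization of the transformerless networks with elements $1,s,\dots,s^r$ for $r\ge3$.

Several ingredients of our proof are borrowed. Case 3 of Section 4.3 is the transformation of Richards (1947), used as Bott and Duffin use it. Their induction is on the degree, which need not fall when $r\ge3$. We count contacts with the ray instead and finish with Lemma 5. The identity $(1\,\|\,Z)+(1\,\|\,Z^{-1})=1$ behind Lemma 4 is that of the constant-resistance networks of Zobel (1928). Separation from a cone with an order unit is a standard route to positivity certificates (Krivine, 1964). Step 1 of Lemma 5 follows the functional calculus for sectorial operators (Haase, 2006).

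## 8 Conclusion and Future Work

We have described how the posterior of a query can depend on population size in an RN model. For plain models, the number of logical variables needed is determined by an angle in the complex plane. With constraints and unrestricted width, the three conditions of Theorem 8 are the only restrictions. With two populations, the sector condition returns, with the order of growth in place of the width.

Our results have two main limitations. Lemma 5 is an existence proof and gives no bound on the number of parfactors. Also, for two populations we characterize scaling limits and not all exact laws. Size bounds, exact laws for several populations, and the least width in the presence of constraints remain open.

## 9 Appendix

**Proof of Lemma 4** Enlarge $K$ so that it is symmetric under conjugation and contains $-1$. It suffices to treat each $j\in\{1,\dots,r-1\}$ separately.

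*Step 1: an algebra attached to a network.* For $b\in\mathcal C_r$, put
$$E_b=\{Z:\ bZ\in\mathcal C_r\text{ and }b/Z\in\mathcal C_r\}.$$
This set contains the positive constants. It is closed under inversion and positive linear combinations, and hence under $\|$. For $Z\in E_b$, put $S_Z=(Z-1)/(Z+1)$. Then
$$S_{Z_1}S_{Z_2}=S_Z,\qquad Z=(Z_1\,\|\,Z_2)+\frac1{Z_1+Z_2}\in E_b .$$
So the real span $\mathcal B_b$ of the $S_Z$ is an algebra containing the constants. Give it the norm
$$\|H\|_b=\inf\Big\{\sum_i|a_i|:\ H=\sum_ia_iS_{Z_i}\Big\}.$$
This norm is submultiplicative and dominates $\sup_{s>0}|H(s)|$. Since $1\pm S_Z=2(1\,\|\,Z^{\pm1})\in E_b$, we have
$$b(M\pm H)\in\mathcal C_r\qquad\text{whenever }M>\|H\|_b . \tag{8}$$

Suppose $s\in E_b$. Then $u=1/(1+s)$ is in $\mathcal B_b$. Call $\zeta$ *available* if some $Z\in E_b$ has a finite value with negative real part at $\zeta$. Every negative real number is available, using $Z=s$.

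If $\zeta$ is available, a positive combination $Z'$ of $Z$ and $1/Z$ equals $-1$ at $\zeta$. So $S_{Z'}$ has a pole there. Write $S_{Z'}$ in lowest terms as a rational function of $u$. Since $\mathbb R[u]\subseteq\mathcal B_b$, Bézout's identity shows that $\mathcal B_b$ contains the reciprocal of its denominator, and hence the reciprocal of each real factor of that denominator. Therefore:

(∗) $\mathcal B_b$ contains every real rational function of $s$ that is finite at $\infty$ and has only available poles.

*Step 2: a choice of $b$ that makes all of $K$ available.* For $0<\delta<1$, put
$$\sigma=\sigma_\delta=\frac{s+\delta}{1+\delta s}=\delta+(1-\delta^2)(s\,\|\,\delta^{-1}),\qquad \tau=\frac s\sigma .$$
Both are in $\mathcal C_1$. Fix $\delta$ so small that $K_1=\sigma(K)$ is a compact subset of $\mathbb C\setminus\Sigma$. Because $\tau\sigma=s$, the product $\tau^i\sigma^a$ is a product of $\max(i,a)$ elements of $\mathcal C_1$. The substitution rule gives
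$$g\in\mathcal C_k,\ \ 0\le i\le k\quad\Longrightarrow\quad\tau^i\,g(\sigma)\in\mathcal C_k . \tag{9}$$

Let $\ell=\lfloor r/2\rfloor$. We choose $\rho\in\mathcal C_1$ so that
$$\ell\arg\zeta+\arg\rho(\zeta)>\pi/2\qquad\text{for all }\zeta\in K_1\text{ with }0<\arg\zeta\le\pi/2 . \tag{10}$$
For even $r$, take $\rho=1$.

For odd $r$, the function $\sqrt s$ satisfies Equation 10 with a uniform margin. So does $\sqrt{\sigma_\eta}$ for small $\eta$. The map $\sigma_\eta$ sends the closed right half-plane into a compact disc in the open right half-plane. On that disc, approximate
$$\sqrt y=\frac1\pi\int_0^\infty\frac y{y+t}\,\frac{dt}{\sqrt t}$$
uniformly by a Riemann sum $\rho_0\in\mathcal C_1$, and put $\rho=\rho_0(\sigma_\eta)$. For a close enough approximation, Equation 10 holds and $\operatorname{Re}\rho^2>0$ on the right half-plane. The Bott–Duffin theorem then gives $s\rho^2\in\mathcal C_2$.

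For either parity, the product rule now gives
$$s^{\ell-1}\rho\in\mathcal C_{r-2},\qquad s^a\rho\in\mathcal C_r\ \ (0\le a\le2\ell),\qquad s^{2\ell}\rho^2\in\mathcal C_r .$$
Set $b=\tau^j\sigma^\ell\rho(\sigma)$. By Equation 9, $b/s=\tau^{j-1}\sigma^{\ell-1}\rho(\sigma)\in\mathcal C_{r-2}$. Hence $b\in\mathcal C_r$ and $s\in E_b$. Equation 9 also shows that $E_b$ contains
$$\sigma,\ \sigma^2,\ \dots,\ \sigma^\ell,\ \sigma^\ell\rho(\sigma).$$

Let $\zeta\in K$. By symmetry assume $\theta=\arg\sigma(\zeta)\in(\pi/r,\pi]$. If $\theta>\pi/2$, then $\sigma$ makes $\zeta$ available. Otherwise, the arguments of the listed functions at $\zeta$ start at $\theta$ and increase by steps of at most $\theta$. For the last step this holds because $\rho$ and $s/\rho$ are in $\mathcal P_1$. By Equation 10 the last argument exceeds $\pi/2$. The first one that exceeds $\pi/2$ is at most $\pi$, so $\zeta$ is available.

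*Step 3: the estimate.* Complexify and complete $\mathcal B_b$ to a Banach algebra. By (∗), $u-u(\zeta)$ is invertible for each $\zeta\in K\setminus\{-1\}$. So the spectrum of $u$ lies in the open set $U=\{u(s):s\notin K\}\cup\{0\}$.

If $H\in\mathcal A$ is bounded outside $K$, then $H\in\mathcal B_b$ by (∗), and $H$ is a holomorphic function of $u$ on $U$. Cauchy's formula on a fixed contour in $U$ surrounding the spectrum gives
$$\|H\|_b\le C\sup_{s\notin K}|H(s)|,$$
with $C$ independent of $H$.

Finally, write $b=s^jR$, where $R=\sigma^{\ell-j}\rho(\sigma)$. The function $R$ is finite and nonzero at $0$ and $\infty$. Its zeros and poles are negative, since $\sigma$ and $\rho(\sigma)$ are in $\mathcal P_1$. As $s\in E_{s^j}$, (∗) gives $R\in\mathcal B_{s^j}$ and $1/R\in\mathcal B_b$. Take $M_1>\|R\|_{s^j}$ and $M_2>\|1/R\|_b\|H\|_b$. By Equation 8,
$$s^j(M_1M_2\pm H)=M_2\,s^j(M_1-R)+b\,(M_2\pm H/R)\in\mathcal C_r .$$
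Together with the bound on $\|H\|_b$, this proves the lemma. ∎

**Proof of Lemma 7** We first build shifted population sizes. Iterating the identity
$$\frac1{(y-1)^{\underline k}}=\frac1{y^{\underline k}}+\frac k{y^{\underline{k+1}}}$$
gives, for $k\ge1$ and $j\ge0$, positive numbers $a_i$ with
$$\frac1{(n-j)^{\underline k}}=\sum_{i=0}^j\frac{a_i}{n^{\underline{k+i}}}\qquad(n\ge j+k).$$

Take terminals $X,X'$ and atoms $W_0,\dots,W_j$, where $W_i$ is indexed by tuples of $k+i$ distinct individuals. Join $W_0$ to $X$, and join each later $W_i$ to the variable of $W_{i-1}$ indexed by its initial subtuple. The factors that attach $W_i$ have weight $1/a_i$ for $i<j$, and weight $2/a_j$ for $i=j$. Also join $W_j$ to $X'$ with weight $2/a_j$.

The conductance between the terminals is $(n-j)^{\underline k}$ for $n\ge j+k$, and it is zero for smaller $n$. Every ground variable in the $W_i$ is connected to $X$.

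Powers are nonnegative combinations of falling factorials. So $(\varepsilon+(n-j)_+)^k$ is constructible for each $\varepsilon>0$, the constant term keeping the terminals connected. Using these networks as the elements of a formula, we obtain:

(∗∗) If $g\in\mathcal C_r$ and $\varepsilon>0$, then $g(\varepsilon+(n-j)_+)$ is constructible.

Now choose an integer $J>n_0$ such that $f$ agrees for $n\ge J$ with a rational function $\tilde f$ that has no pole and has positive derivative on $[J,\infty)$. For a large integer $k$, put
$$T(y)=1\,\|\,(2y/3)^k,\qquad P(x)=\sum_{j=n_0}^{J-1}b_j\,T\big(1+(x-j)_+\big).$$
Choose the $b_j$ so that $f-P$ is constant on $\{n_0,\dots,J\}$. As $k\to\infty$, $T(1+(n-j)_+)$ tends to the indicator of $n>j$. So the matrix of the linear system for the increments tends to the identity. For large $k$ the system is solvable, and $b_j\to f(j+1)-f(j)>0$.

On $[J,\infty)$, $\tilde f-P$ agrees with a rational function $g$. We have $g(J)=f(n_0)-P(n_0)\to f(n_0)>0$. For some $c,d>0$, $\tilde f'(x)\ge cx^{-d}$ on $[J,\infty)$. For $y\ge2$ and $k\ge d$,
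$$T'(y)\le k(3/2)^ky^{-k-1}\le2^dk(3/4)^k\,y^{-d}.$$
Hence $g'>0$ on $[J,\infty)$ for large $k$.

Fix such a $k$. For small $\varepsilon>0$, both $g$ and $g'$ are finite and positive on $[J-\varepsilon,\infty)$. By Corollary 6, $g(J-\varepsilon+s)$ is in some $\mathcal C_r$. Since
$$f(n)=P(n)+g\big(J+(n-J)_+\big)\qquad\text{for all }n\ge0,$$
(∗∗) shows that $f$ is a sum of constructible sequences. Placing them in parallel constructs $f$. ∎
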